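# Tight Limits on Work and Privacy in Straggler-Resilient Multiplication of Random Sparse Real Matrices with a Fixed Number of Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-weight codes multiply a sparse matrix by a vector in the presence of $s$ stragglers with $s+1$ times the uncoded work, which is also the cost of replication. This factor is known to be optimal when each worker receives one linear combination of block-columns. We prove its optimality in two much larger classes of schemes. The number of workers is fixed, and the matrix has i.i.d. real entries with density $\mu\to0$ and continuously distributed nonzero values.

In the first class, each worker performs one sparse matrix-vector product. The encoded matrices are arbitrary randomized, nonlinear functions of the input, with up to $\mu^{-o(1)}$ times its size. The vector encoders and the decoders are linear maps of any condition number, selected using side information that is negligible compared with the entropy of the sparsity pattern. Here the factor $s+1$ is asymptotically optimal. Moreover, at any constant work overhead, an average coalition of workers learns asymptotically as much about the pattern as it would under replication.

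In the second class, the matrix is $t\times t$ and the workers run arbitrary linear circuits. The central node's work and communication are negligible, and noise is amplified by at most $t^{o(1)}$. The factor $s+1$ is again asymptotically optimal when the number of nonzeros per column is unbounded but $t^{o(1)}$. For polynomially sparse matrices with at most half of the workers straggling, we determine the optimal overhead in this class up to an absolute constant.

## I. Introduction

Large matrix computations in learning and scientific computing are routinely divided among worker nodes. A few slow or failed workers, called stragglers, can then delay the whole job. Coding removes this dependence [2], [3]. To compute $\mathbf A^T\mathbf x$, the central node splits $\mathbf A$ into $k$ block-columns and gives a linear combination of them to each of $n$ workers. Any $k$ results determine the answer, so $s=n-k$ stragglers are tolerated. For a dense matrix, the total work grows only by the factor $n/k$, whereas replication costs a factor $s+1$.

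For sparse matrices this advantage seems to disappear, because combining blocks also combines their supports. Wang et al. [4] showed that each block must appear at $s+1$ workers, and they gave a code that attains this count. Das, Ramamoorthy, Love and Brinton [1] found the minimum number of blocks per worker, $\lceil k(s+1)/n\rceil$, and attained it for $s\le k$. They later treated matrix-matrix products [5]. Related schemes mix uncoded and coded blocks [6], [7]. As the density tends to zero, the minimum-weight codes process as many nonzeros as replication does.

The lower bounds in [1], [4], [5] count appearances of blocks. They do not cover an encoder that looks at the sparsity pattern, encodes $\mathbf x$ as well, or spends extra communication. They also do not cover workers that run better algorithms. The nonlinear converse of [8] concerns the recovery threshold rather than sparsity. Thus these results leave open whether the factor $s+1$ belongs to the problem or only to block-column codes.

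Privacy raises a similar question. The scheme of [1] adds a sparse random pad to the encoded blocks. The trade-off between sparsity and leakage for entrywise secret sharing over finite fields is studied in [9], [10]. These results do not exclude a more elaborate encoding that hides the positions of the nonzeros at a constant-factor cost in work.

In this work, we address both questions for a fixed number of workers and random real matrices of density $\mu\to0$, with continuously distributed nonzero values. After formulating the problem (Sec. II), we study workers that perform one sparse product (Sec. III). We allow arbitrary encodings of $\mathbf A$, provided that they enlarge it by a factor $\mu^{-o(1)}$ and that the central node's linear maps carry negligible information about it. Theorem 1 shows that replication is then asymptotically optimal for work, and also for leakage of the pattern among schemes with constant overhead.

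Next, we allow arbitrary linear circuits at the workers, for square matrices, assuming numerical stability and a lightly loaded central node (Sec. IV). Theorem 2 gives the factor $s+1$ again when the number of nonzeros per column is unbounded but subpolynomial. Finally, we give a scheme that beats $s+1$ with polynomially larger encoded matrices (Sec. V). It shows that the size restriction in Theorem 1 cannot be dropped, and it determines the optimal order of the overhead at polynomial sparsity for $s\le n/2$.

Both lower bounds come from showing that almost every nonzero position is essentially known to $s+1$ different workers. The main tool, Lemma 3, can be viewed as a many-symbol analogue of the Katz–Trevisan bound for locally decodable codes [12]; amortized local decoding was introduced in [13]. Its proof uses the change of basis of Barthe [14] and Forster [15], in the form for subspaces developed by Dvir and Hu [16]. Clustering correlated vectors after such a change of basis is an idea from [17], and our counting step follows the fingerprint method of Kleitman and Winston [18]. The step we add is to repeat the change of basis on a hierarchy of clusters. This is what removes any assumption on conditioning.

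## II. Problem Formulation

There are $n$ workers $W_1,\dots,W_n$, of which any $s<n$ may straggle. Both $n$ and $s$ are fixed, and $k=n-s$. The letter $K$ always denotes a $k$-subset of $[n]=\{1,\dots,n\}$.

The entries of $\mathbf A\in\mathbb R^{t\times r}$ are independent. Each is zero with probability $1-\mu$, and is otherwise drawn from a common distribution without atoms. We identify the positions of $\mathbf A$ with $[M]$ and write

$$M=rt,\qquad N=\mu M,\qquad \ell=\ln(1/\mu).$$

We assume $N\ge1$. The *pattern* $\Omega\subseteq[M]$ is the set of nonzero positions. Entropy is measured in nats, so $N\ell\le H(\Omega)\le N(\ell+1)$. All maps are assumed measurable.

**Definition 1.** In a *product scheme*, the central node generates matrices $\tilde{\mathbf A}_i\in\mathbb R^{t_i\times r_i}$ and finitely-valued side information $U$ by an arbitrary randomized function of $\mathbf A$. The value of $U$ selects matrices $\mathbf E_i$ and $\mathbf D_{K,i}$. Worker $W_i$ stores $\tilde{\mathbf A}_i$, receives $\mathbf E_i\mathbf x$, and returns $\tilde{\mathbf A}_i^T\mathbf E_i\mathbf x$. With probability one, we require

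$$\mathbf A^T\mathbf x=\sum_{i\in K}\mathbf D_{K,i}\tilde{\mathbf A}_i^T\mathbf E_i\mathbf x\qquad\text{for all }\mathbf x\text{ and all }K.\tag{1}$$

The *load* is the expected total number of nonzero entries in the $\tilde{\mathbf A}_i$. The *expansion* is $\sum_it_ir_i/M$.

The code of [1] is a product scheme with $\mathbf E_i=\mathbf I$, no side information, and expansion $n/k$. So is its padded version, taken over the reals. Side information can describe, for instance, a reordering of rows and columns adapted to $\mathbf A$.

**Definition 2.** The *leakage to $z$ colluding workers* is

$$\lambda_z=\binom nz^{-1}\sum_{\mathcal W\subseteq[n],\,|\mathcal W|=z}\frac{I\big(\Omega;(\tilde{\mathbf A}_i)_{i\in\mathcal W}\big)}{H(\Omega)}.$$

Suppose that each column of $\mathbf A$ is stored, uncoded, at a fixed set of $s+1$ workers. This replication scheme has load $(s+1)N$, and its leakage $\lambda_z$ equals

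$$p_z=1-\binom{n-s-1}{z}\Big/\binom nz .$$

In particular, $p_1=(s+1)/n$.

## III. Minimum Load and Leakage of Coding

### A. From Lists to Information

We first show that a short list containing many nonzero positions carries almost all of the information about those positions.

**Lemma 1.** Let $0<\beta<1$, and let $L\subseteq[M]$ be a random set, arbitrarily dependent on $\mathbf A$, with $|L|\le\beta M$. Then

$$I(\Omega;L)\ge\ln(1/\beta)\,\mathbb E|\Omega\cap L|-N.$$

*Proof.* Put $f=\ln(1/\beta)|\Omega\cap L|$. Under the product of the marginal laws of $\Omega$ and $L$, the mean of $\exp(f)$ is $\mathbb E(1-\mu+\mu/\beta)^{|L|}\le\exp(N)$. Now apply the inequality $D(P\|P')\ge\mathbb E_Pf-\ln\mathbb E_{P'}\exp(f)$ to the joint law and the product law. ∎

Consider a sequence of systems with $\mu\to0$. We say that finitely-valued random variables $Y_1,\dots,Y_n$ *cover the pattern* if the following holds for every fixed $\xi\in(0,1)$, far enough along the sequence. There are a finitely-valued random variable $Z$ and lists $L_i\subseteq[M]$, with $L_i$ a function of $(Y_i,Z)$, such that

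$$H(Z)\le\xi N\ell,\qquad |L_i|\le\mu^{-\xi}N,\qquad \mathbb E\Big|\Omega\setminus\bigcup_{i\in K}L_i\Big|\le\xi N\quad\text{for all }K.\tag{2}$$

**Lemma 2.** If $Y_1,\dots,Y_n$ cover the pattern, then for every $z\in[n]$,

$$\binom nz^{-1}\sum_{|\mathcal W|=z}I\big(\Omega;(Y_i)_{i\in\mathcal W}\big)\ge(p_z-o(1))N\ell .$$

In particular, $\sum_iH(Y_i)\ge(s+1-o(1))N\ell$.

*Proof.* A position that lies in at most $s$ lists is missed by some $K$. Hence, in expectation, at least $(1-2^n\xi)N$ elements of $\Omega$ lie in $s+1$ or more lists. Each of them belongs to $L_{\mathcal W}=\bigcup_{i\in\mathcal W}L_i$ for at least a fraction $p_z$ of the coalitions.

Since $|L_{\mathcal W}|\le n\mu^{1-\xi}M$, Lemma 1 gives

$$I\big(\Omega;(Y_i)_{i\in\mathcal W}\big)\ge I(\Omega;L_{\mathcal W})-H(Z)\ge\big((1-\xi)\ell-\ln n\big)\,\mathbb E|\Omega\cap L_{\mathcal W}|-N-\xi N\ell .$$

Average over $\mathcal W$, divide by $N\ell$, and let $\mu\to0$ and then $\xi\to0$. The last assertion follows from the case $z=1$. ∎

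### B. Unit Vectors Spanned by a Small Set

The next lemma supplies the lists. Suppose that a small subfamily of a fixed family of vectors spans many unit vectors. The lemma says that, apart from sets with short descriptions, almost all of these unit vectors lie on short lists attached to *individual* members of the subfamily. For $e\in[M]$, let $\mathbf v_e$ denote the $e$-th unit vector.

**Lemma 3.** For every integer $h\ge2$ there is a constant $c=c(h)$ with the following property. Let $C\ge2$ be an integer, let $m\ge1$ be real, and let $(\mathbf v_g)_{g\in\mathcal G}$ be vectors in $\mathbb R^M$ with $M+|\mathcal G|\le CM$. Then there are

- a set $X\subseteq[M]$ with $|X|\le C^{-h}M$,
- sets $\Gamma(g)\subseteq[M]$ with $|\Gamma(g)|\le C^c$, for $g\in\mathcal G$, and
- a family $\mathcal P$ of subsets of $[M]$, each of size at most $m$, with

$$\ln|\mathcal P|\le\frac{4m}{h}\ln\Big(1+\frac Mm\Big)+cm\ln C,\tag{3}$$

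such that the following holds. Let $\omega\subseteq[M]$ and $Q\subseteq\mathcal G$ satisfy $|\omega|+|Q|\le m$, and suppose that $\mathbf v_e\in\operatorname{span}\{\mathbf v_g:g\in Q\}$ for every $e\in\omega$. Then some $P\in\mathcal P$ satisfies

$$\Big|\omega\setminus\Big(X\cup P\cup\bigcup_{g\in Q}\Gamma(g)\Big)\Big|\le\frac{2m}h.\tag{4}$$

**Example 1.** It would not suffice to let $\Gamma(g)$ be the set of large coordinates of $\mathbf v_g$. The vectors $\mathbf u$ and $\mathbf u+\varepsilon\mathbf v_e$ span $\mathbf v_e$, although both may be almost orthogonal to it. However, they are almost parallel to each other. The proof merges such vectors into a cluster, and then compares the span of the cluster with $\mathbf v_e$.

*Proof of Lemma 3.* We use the following variant of [16, Theorem 1.4], which is proved in the Appendix.

**Claim 1.** Let $(V_T)$ be a finite family of subspaces of $\mathbb R^M$, and let $\Lambda$ be a positive integer. There are a subspace $\mathcal N$ with $\Lambda\dim\mathcal N\le\sum_T\dim V_T$ and an inner product on $\mathbb R^M/\mathcal N$ for which the orthogonal projections $\Pi_T$ onto the images of the $V_T$ satisfy $\sum_T\Pi_T\preceq\Lambda\mathbf I$.

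**Step 1: A hierarchy of clusters.** This step does not depend on $(\omega,Q)$. For a subset $T$ of the disjoint union $[M]\sqcup\mathcal G$, let $V_T$ be the span of its vectors. Define

$$\Delta_0=1,\qquad\Lambda_j=hC^{h+1}\Delta_j,\qquad\Delta_{j+1}=\Delta_j\big(1+4h^32^j\Lambda_j\big).$$

For $j\le h$, all of these integers are at most $C^{O_h(1)}$.

We construct families $\mathcal F_0\subseteq\dots\subseteq\mathcal F_h$ of subsets of $[M]\sqcup\mathcal G$. Members of $\mathcal F_j$ will have size at most $2^j$, and each element will lie in at most $\Delta_j$ of them. Let $\mathcal F_0$ consist of the singletons.

Given $\mathcal F_j$ with $j<h$, apply Claim 1 to $(V_T)_{T\in\mathcal F_j}$ and $\Lambda_j$. We obtain projections $\Pi_T^j$ on $\mathbb R^M/\mathcal N_j$, where

$$\dim\mathcal N_j\le\frac{\Delta_jCM}{\Lambda_j}=\frac{M}{hC^h}.$$

Put $w_j(T,T')=\operatorname{tr}(\Pi^j_T\Pi^j_{T'})\ge0$. Call distinct $T,T'\in\mathcal F_j$ *linked at level $j$* if $w_j(T,T')\ge1/(4h^3)$. Since $\sum_{T'}w_j(T,T')\le2^j\Lambda_j$, each member is linked to at most $4h^32^j\Lambda_j$ others. Form $\mathcal F_{j+1}$ by adding to $\mathcal F_j$ the unions of all linked pairs. This family has the two stated properties.

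For each $j<h$, choose $X_j\subseteq[M]$ of size $\dim\mathcal N_j$ such that the unit vectors outside $X_j$ form a basis modulo $\mathcal N_j$. Let $X=\bigcup_jX_j$. Let $\Gamma(g)$ consist of the elements of $[M]$ that share a member of $\mathcal F_h$ with $g$. These sets have the required sizes.

**Step 2: Merging.** Fix $(\omega,Q)$ as in the statement. Let $\mathcal S_0$ be the partition of $\omega\sqcup Q$ into singletons. Given a partition $\mathcal S_j\subseteq\mathcal F_j$, choose a maximal matching among its parts, using the pairs linked at level $j$. If the matching has more than $m/h$ pairs, merge each pair to obtain $\mathcal S_{j+1}$. Otherwise, stop.

Each merging round removes more than $m/h$ parts, so we stop at some $j<h$. Fix this $j$, and omit it from $\Pi_T^j$, $w_j$ and $\Lambda_j$. At most $2m/h$ parts are matched. The family $\mathcal R$ of unmatched parts contains no linked pair.

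**Step 3: Seeds.** For $T\in\mathcal R$, put $w(T)=\sum_{T'\in\mathcal R\setminus\{T\}}w(T,T')$. Call $T$ *crowded* if $w(T)\ge1/h$.

Choose $\mathcal R'\subseteq\mathcal R$ by keeping each part independently with probability $1/h$, and let

$$w'(T)=\sum_{T'\in\mathcal R'\setminus\{T\}}w(T,T').$$

This sum has mean $w(T)/h$. Its variance is at most $w(T)/(4h^4)$, because no pair in $\mathcal R$ is linked. Call a crowded part *missed* if $w'(T)<1/(2h^2)$. By Chebyshev's inequality, a crowded part is missed with probability at most $1/(h^2w(T))\le1/h$.

We may therefore fix $\mathcal R'$ so that the sampled parts and the missed parts together number at most $2m/h$. The matched, sampled and missed parts are the *seeds*. There are at most $4m/h$ of them.

**Step 4: Closure.** Put $\tau=1/(2h^2\Lambda)$. For $\mathcal C\subseteq\mathcal S_j$, let $\Pi_{\mathcal C}$ be the orthogonal projection onto the sum of the images of the $V_T$ with $T\in\mathcal C$. Start with $\mathcal C$ equal to the family of seeds and with an empty queue. Repeat the following two operations.

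1. Append to the queue, in a fixed order, all $T\in\mathcal F_j$ that have not been queued before and satisfy $\operatorname{tr}(\Pi_T\Pi_{\mathcal C})\ge\tau$.
2. If every queued member has been examined, stop. Otherwise, examine the first unexamined member, and add it to $\mathcal C$ if it belongs to $\mathcal S_j$.

From now on, $\mathcal C$ denotes the final family. Let $P$ be the set of elements of $[M]$ that lie in its members. Let $\mathcal P$ consist of all sets $P$ that arise in this way as $(\omega,Q)$ varies.

Every queued member satisfies $\operatorname{tr}(\Pi_T\Pi_{\mathcal C})\ge\tau$ for the final $\mathcal C$. Also, $\sum_{T\in\mathcal F_j}\operatorname{tr}(\Pi_T\Pi_{\mathcal C})\le\Lambda m$. Hence the queue has length at most $\Lambda m/\tau$.

The whole process can be replayed from $j$, the seeds, and the set of at most $m$ queue positions that hold members of $\mathcal S_j$. A set of size at most $y$ has at most $(3(1+y/b))^b$ subsets of size at most $b$. Since $|\mathcal F_j|\le\Delta_jCM$, we get

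$$|\mathcal P|\le\sum_{j<h}\Big(3\Big(1+\frac{h\Delta_jCM}{4m}\Big)\Big)^{4m/h}\big(3(1+2h^2\Lambda_j^2)\big)^m .$$

This proves (3) for a suitable $c(h)$.

**Step 5: The remaining parts are almost independent.** The operator $\sum_{T'\in\mathcal R'}\Pi_{T'}$ is at most $\Lambda\mathbf I$, and its range lies in the range of $\Pi_{\mathcal C}$. It is therefore at most $\Lambda\Pi_{\mathcal C}$. Thus a crowded part that is not missed satisfies $\operatorname{tr}(\Pi_T\Pi_{\mathcal C})\ge w'(T)/\Lambda\ge\tau$, and it belongs to $\mathcal C$. Consequently, every $T\in\mathcal S_j\setminus\mathcal C$ lies in $\mathcal R$ and satisfies

$$w(T)<1/h,\qquad\operatorname{tr}(\Pi_T\Pi_{\mathcal C})<\tau .$$

Take an orthonormal basis of the range of $\Pi_{\mathcal C}$, and one of the range of $\Pi_T$ for each $T\in\mathcal S_j\setminus\mathcal C$. Let $\mathbf H$ be the Gram matrix of all these vectors. The block of $\mathbf H$ belonging to two projections has squared Frobenius norm equal to the trace of their product. Hence

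$$\dim\ker\mathbf H\le\|\mathbf H-\mathbf I\|_F^2\le\frac mh+2\tau m\le\frac{2m}h.$$

Call $T\in\mathcal S_j\setminus\mathcal C$ *pure* if it contains no element of $Q$. By the spanning hypothesis, deleting the basis vectors of all pure parts does not change the span. Therefore

$$\sum_{T\text{ pure}}|T\setminus X|\le\sum_{T\text{ pure}}\operatorname{rank}\Pi_T\le\dim\ker\mathbf H\le\frac{2m}h.$$

An element of $\omega$ outside the pure parts either lies in $P$ or shares a part with some $g\in Q$. In the second case it lies in $\Gamma(g)$. This proves (4). ∎

### C. Optimality of Replication

**Theorem 1.** Fix $n$, $s<n$, $a\ge1$ and $\varepsilon>0$. There is $\delta>0$ such that the following holds whenever $\mu\le\delta$. Consider any product scheme for the random matrix of Sec. II that has expansion at most $\mu^{-\delta}$, and whose side information takes at most $\mu^{-\delta N}$ values.

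- (i) Its load is at least $(s+1-\varepsilon)N$.
- (ii) If its load is at most $aN$, then $\lambda_z\ge p_z-\varepsilon$ for every $z\in[n]$.

Replication attains both bounds with $\varepsilon=0$.

*Proof.* We may assume $a\ge s+1$. If the theorem fails, there is a sequence of counterexamples with $\delta\to0$, all of load at most $aN$. Let $Q_i$ be the support of $\tilde{\mathbf A}_i$. We show that $Q_1,\dots,Q_n$ cover the pattern.

Put $C=\lceil\mu^{-\delta}\rceil+2$. Then $\max\{1,\delta\ell\}\le\ln C=o(\ell)$.

Fix $K$ and a value $u$ of $U$. To each position $g=(i,p,q)$ of a matrix $\tilde{\mathbf A}_i$ with $i\in K$, associate

$$\mathbf v_g=\mathbf E_i^T\mathbf e_p\mathbf e_q^T\mathbf D_{K,i}^T\in\mathbb R^{t\times r}=\mathbb R^M,$$

where $\mathbf e_p$ and $\mathbf e_q$ are unit vectors. When $U=u$, equation (1) says that $\mathbf A$ lies in the span of the $\mathbf v_g$ with $g\in Q_K=\bigsqcup_{i\in K}Q_i$.

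For a fixed pattern $\omega$, there are finitely many choices of $(u,K,Q_K)$. If the resulting span does not contain every $\mathbf v_e$ with $e\in\omega$, it meets the space of matrices supported on $\omega$ in a proper subspace. Given $\Omega=\omega$, that subspace has probability zero, since the nonzero entries are independent and have no atoms. Thus $(\Omega,Q_K)$ satisfies the spanning hypothesis of Lemma 3 almost surely.

Fix $\xi\in(0,1)$ and put $m=8(a+1)N/\xi^2$. Let $\mathcal E$ be the event that the spanning hypothesis holds for every $K$ and that $|\Omega|+\sum_i|Q_i|\le m$. Markov's inequality gives $\Pr(\mathcal E^c)\le\xi^2/8$. Since $\mathbb E|\Omega|^2\le2N^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[|\Omega|\mathbf 1_{\mathcal E^c}\big]\le\xi N/2.\tag{5}$$

Apply Lemma 3 for each $(u,K)$, with a constant $h$ to be chosen. Write $X_{u,K}$ and $\Gamma_{u,K}$ for the resulting sets. On $\mathcal E$, let $P_K$ be the set given by (4), and define

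$$Z=\big(U,(P_K)_K\big),\qquad L_i=\bigcup_{K\ni i}\Big(P_K\cup\bigcup_{g\in Q_i}\Gamma_{U,K}(g)\Big).$$

Outside $\mathcal E$, let $Z$ be a special symbol and let $L_i=\emptyset$.

We check the three conditions in (2). First, (3) and $m\ge N$ give

$$H(Z)\le\ln2+\delta N\ell+2^nm\Big(\frac4h\ln\big(1+\tfrac1\mu\big)+c\ln C\Big)=\Big(\frac{2^{n+2}m}{hN}+o(1)\Big)N\ell .$$

Second, $|L_i|\le2^nm(1+C^c)=\mu^{-o(1)}N$.

Third, $X_{U,K}$ is a function of $U$. Lemma 1 with $\beta=C^{-h}$ therefore gives

$$\mathbb E|\Omega\cap X_{U,K}|\le\frac{\delta N\ell+N}{h\ln C}\le\frac{2N}h .$$

Together with (4) and (5), this yields

$$\mathbb E\Big|\Omega\setminus\bigcup_{i\in K}L_i\Big|\le\frac{\xi N}2+\frac{2(m+N)}h .$$

The ratio $m/N$ is constant, so a sufficiently large constant $h$ gives (2).

Each $Q_i$ is a function of $\tilde{\mathbf A}_i$, so Lemma 2 gives $\lambda_z\ge p_z-o(1)$. For the load, compare the law of $Q_i$ with the law that gives each set $Q$ a probability proportional to $(\mu/C)^{|Q|}$. Its normalizing constant is at most $(1+\mu/C)^{CM}\le\exp(N)$. Hence

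$$H(Q_i)\le(\ell+\ln C)\,\mathbb E|Q_i|+N .$$

The last assertion of Lemma 2 now gives $\sum_i\mathbb E|Q_i|\ge(s+1-o(1))N$. Both (i) and (ii) thus hold far enough along the sequence, which is a contradiction. ∎

**Example 2.** Take $n=30$ and $s=5$, as in the experiments of [1]. The code there combines $5$ of $25$ blocks at each worker, so its load is at most $6N$. As $\mu\to0$, no scheme covered by Theorem 1 improves the constant $6$. Moreover, at any load $O(N)$, an average worker asymptotically learns at least $20\%$ of the entropy of the pattern. An average pair of colluding workers learns at least $36\%$.

**Remark 1.** Part (ii) applies to every pad of density $O(\mu)$, including pads chosen as a function of $\mathbf A$. It also applies when $s=0$. In this class of schemes, a load of $O(N)$ is therefore incompatible with vanishing leakage, even without stragglers or collusion. The value of $\delta$ given by the proof is very small, and we make no numerical claim at densities such as $1\%$.

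## IV. Arbitrary Worker Algorithms

### A. Circuit Schemes and Numerical Stability

A worker might apply a dense matrix quickly, for example through a factorization or a fast transform. To cover this possibility, we count operations instead of nonzeros. A *linear circuit* is an acyclic network in which each gate computes $\alpha u+\beta v$ from two earlier values $u,v$, with arbitrary real coefficients $\alpha,\beta$. Its *wiring* is the network without the coefficients, up to renaming of gates. A multiply-add costs one gate.

**Definition 3.** A *circuit scheme* consists of the following linear circuits:

- an encoder, which maps $\mathbf x$ to $t_i$ inputs for each worker $W_i$;
- a circuit for each $W_i$, with $G_i$ gates and $r_i$ outputs;
- for each $K$, a decoder that maps the outputs of the workers in $K$ to $\mathbf A^T\mathbf x$.

All wirings and coefficients may be arbitrary randomized functions of $\mathbf A$. The *work* is $\sum_i\mathbb EG_i$.

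The central node is *light* if its total number of gates, and all $t_i$ and $r_i$, are bounded by a deterministic $\nu=o(N)$.

Let $\mathbf B_K$ be the matrix that maps $\mathbf x$ to the outputs of the workers in $K$, and let $\mathbf D_K$ be the matrix of their decoder. For $\kappa\ge1$, the scheme is *$\kappa$-stable* if, almost surely,

$$\|\mathbf D_K\|_2\,\|\mathbf B_K\|_F\le\kappa\|\mathbf A\|_F\qquad\text{for all }K.\tag{6}$$

Condition (6) bounds the amplification of relative errors in the responses, for an isotropic random $\mathbf x$. A block-column code has $\mathbf B_K=(\mathbf H_K\otimes\mathbf I)\mathbf A^T$ and $\mathbf D_K=\mathbf H_K^{-1}\otimes\mathbf I$. It satisfies (6) with $\kappa$ equal to the worst-case condition number used in [1], which does not depend on the size of $\mathbf A$. We place no restriction on the depth of the circuits, or on the magnitudes of their coefficients and intermediate values.

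### B. Information Carried by the Coefficients

Counting wirings is a classical source of circuit lower bounds; see [19]. Here we must also prevent the real coefficients from storing the pattern.

In an acyclic circuit, the computed matrix depends on any single coefficient $\theta$ as $\mathbf B_0+\theta\mathbf B_1$, with $\operatorname{rank}\mathbf B_1\le1$. Every minor is therefore affine in each coefficient. The next lemma combines this fact with the tensor-power argument for almost orthogonal vectors, as used in [20]. We write $\|\cdot\|_*$ for the nuclear norm.

**Lemma 4.** Let $\mathbf B(\theta)$, $\theta\in\mathbb R^p$, be a matrix whose minors are all affine in each coordinate of $\theta$. Let $R,\Lambda,\rho>0$, and let $b$ be a positive integer with $b\rho>2p\Lambda^2\ln(b+1)$. Then there is a set of at most $(b+1)^p$ matrices, each of Frobenius norm at most $R$, with the following property. Whenever $\|\mathbf B(\theta)\|_F\le R$, some member $\hat{\mathbf B}$ of the set satisfies

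$$\mathbf B(\theta)=\hat{\mathbf B}+\mathbf F+\mathbf J,\qquad\|\mathbf F\|_F^2\le\rho,\qquad\|\mathbf J\|_*\le\frac{R^2}{2\Lambda}.$$

*Proof.* Put $\phi(\mathbf B)=\mathbf B(\mathbf I+\Lambda^{-2}\mathbf B^T\mathbf B)^{-1}$. Then $\|\phi(\mathbf B)\|_F\le\|\mathbf B\|_F$. Each singular value $\sigma$ of $\mathbf B$ gives the singular value $\sigma^3/(\Lambda^2+\sigma^2)\le\sigma^2/(2\Lambda)$ of $\mathbf B-\phi(\mathbf B)$. Hence

$$\|\mathbf B-\phi(\mathbf B)\|_*\le\|\mathbf B\|_F^2/(2\Lambda).$$

Let $S=(b+1)^p$. It suffices to show that at most $S$ matrices $\phi(\mathbf B(\theta))$ can have pairwise squared Frobenius distances greater than $\rho$. A maximal such set, among the $\theta$ with $\|\mathbf B(\theta)\|_F\le R$, then has the required property.

Stack $\Lambda\mathbf I$ above $\mathbf B$. Let $\Pi(\mathbf B)$ be the orthogonal projection onto the column space of the stacked matrix, and let $\pi(\mathbf B)$ be the normalized vector of its maximal minors. The two off-diagonal blocks of $\Pi(\mathbf B)$ are $\phi(\mathbf B)/\Lambda$ and its transpose. If $\psi_1,\psi_2,\dots$ are the principal angles between two such column spaces, then

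$$\sum_j\sin^2\psi_j=\tfrac12\|\Pi(\mathbf B)-\Pi(\mathbf B')\|_F^2\ge\Lambda^{-2}\|\phi(\mathbf B)-\phi(\mathbf B')\|_F^2 .$$

For a separated pair, the Cauchy–Binet formula therefore gives

$$|\langle\pi(\mathbf B),\pi(\mathbf B')\rangle|=\prod_j\cos\psi_j\le\exp\Big(-\frac{\rho}{2\Lambda^2}\Big).$$

Thus the unit vectors $\pi(\mathbf B)^{\otimes b}$ have pairwise inner products of magnitude less than $1/S$. Any $S+1$ of them would have a strictly diagonally dominant Gram matrix, and so would be linearly independent.

Before normalization, however, their coordinates are polynomials of degree at most $b$ in each coordinate of $\theta$. They therefore all lie in one space of dimension at most $S$. ∎

### C. Computational Complexity of the Workers

For the next theorem, we specialize the matrix model as follows:

$$r=t\to\infty,\qquad d=\mu t\to\infty,\qquad d=t^{\gamma+o(1)}\ \text{ for a fixed }\gamma\in[0,1).\tag{7}$$

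As part of (7), we also assume that the distribution of the nonzero entries is fixed and has finite second moment. Note that $N=dt$ and $\ell=(1-\gamma+o(1))\ln t$.

**Theorem 2.** Fix $n$ and $s<n$, and assume (7). Every $\kappa$-stable circuit scheme with $\kappa=t^{o(1)}$ and a light central node has work at least

$$\Big(\frac{1-\gamma}{1+5\gamma}\,(s+1)-o(1)\Big)N .$$

In particular, for $\gamma=0$ the minimum work is $(s+1+o(1))N$, and replication attains it.

*Proof.* We may assume that the work is at most $(s+1)N$ and that $\nu\ge t$. We may also assume that every gate of each circuit leads to one of its outputs.

**Counting wirings.** Explore a circuit with $y$ inputs, $y'$ outputs and $G$ gates by depth-first search from its outputs. Of the $y'+2G$ connections followed, exactly $G$ reach a new gate. Each of the others reaches an input or a gate already seen. The number of wirings is therefore at most

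$$2^{y'+2G}(y+G)^{y'+G}.\tag{8}$$

Let $Z$ consist of the wirings of the encoder and the decoders. By (8), $H(Z)=O(\nu\ln t)=o(N\ell)$.

**Describing each worker.** Let $\mathcal E$ be the event that $\sum_iG_i\le N\ln t$, that $\|\mathbf A\|_F^2\le N\ln t$, and that every row and column of $\mathbf A$ has at most $d\ln t$ nonzeros. The Markov and Chernoff inequalities give $\Pr(\mathcal E^c)=o(1)$. As in (5), it follows that $\mathbb E[|\Omega|\mathbf 1_{\mathcal E^c}]=o(N)$.

For $i\in K$, let $\mathbf C_{K,i}$ be the matrix computed by the encoder, the circuit of $W_i$, and the decoder for $K$, with all other responses set to zero. Then

$$\mathbf A^T=\sum_{i\in K}\mathbf C_{K,i},\qquad\|\mathbf C_{K,i}\|_F\le\kappa\|\mathbf A\|_F .$$

Stack the matrices $\mathbf C_{K,i}$, for all $K\ni i$, into one matrix $\mathbf C_i$. It is computed by a circuit with $p\le2(G_i+\nu)$ coefficients. The wiring of that circuit is determined by $Z$ and the wiring of $W_i$. Set

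$$R^2=2^n\kappa^2N\ln t,\qquad\rho=\frac N{\ln t},\qquad\Lambda=d\kappa^2\ln^3t,\qquad b=\lceil\Lambda^2\ln^4t\rceil .$$

Then $\ln(b+1)=(2\gamma+o(1))\ln t$. On $\mathcal E$, for large $t$, we have $\|\mathbf C_i\|_F\le R$ and $p\le3N\ln t$, so Lemma 4 applies. Fix one approximating set for each wiring, and write $\mathbf C_i=\hat{\mathbf C}_i+\mathbf F_i+\mathbf J_i$ accordingly.

On $\mathcal E$, let $Y_i$ consist of the wiring of $W_i$ and the index of $\hat{\mathbf C}_i$ in its set. Outside $\mathcal E$, let $Y_i$ be a special symbol. Specifying $(G_i,t_i,r_i)$ costs $O(\ln t)$ nats. On $\mathcal E$, we have $\ln(G_i+\nu)\le(1+\gamma+o(1))\ln t$. Hence (8) and Lemma 4 give

$$H(Y_i)\le(1+5\gamma+o(1))(\mathbb EG_i+\nu)\ln t .\tag{9}$$

**The lists.** Identify the positions of $\mathbf A^T$ with those of $\mathbf A$, and put $\tau=(\ln t)^{-1/4}$. On $\mathcal E$, let $L_i$ be the set of positions at which some block $\hat{\mathbf C}_{K,i}$ of $\hat{\mathbf C}_i$ has magnitude at least $\tau$. Otherwise, let $L_i=\emptyset$. Then $L_i$ is a function of $(Y_i,Z)$, and

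$$|L_i|\le R^2/\tau^2=\mu^{-o(1)}N .$$

On $\mathcal E$, a matrix of signs supported on $\Omega$ has spectral norm at most $d\ln t$. For each block of $\mathbf J_i$, the sum of the magnitudes of its entries on $\Omega$ is therefore at most

$$d\ln t\,\|\mathbf J_i\|_*\le2^nN/\ln t .$$

For a block of $\mathbf F_i$, the same sum is at most $\sqrt{|\Omega|\rho}$. Thus, for every $K$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{e\in\Omega}\Big|\mathbf A(e)-\sum_{i\in K}\hat{\mathbf C}_{K,i}(e)\Big|\Big]=O\Big(\frac N{\sqrt{\ln t}}\Big).\tag{10}$$

Suppose that $\mathcal E$ holds and that $e\in\Omega$ lies in no $L_i$ with $i\in K$. Then either $|\mathbf A(e)|<2n\tau$, or the term for $e$ in (10) is at least $n\tau$. The expected number of positions of the first kind is $o(N)$, because $\tau\to0$. By (10), the expected number of the second kind is also $o(N)$.

Hence $Y_1,\dots,Y_n$ cover the pattern, and Lemma 2 gives

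$$\sum_iH(Y_i)\ge(s+1-o(1))(1-\gamma)N\ln t .$$

Comparing this with (9) proves the lower bound. Replication is $O(1)$-stable, has a light central node, and has work at most $(s+1+o(1))N$. ∎

## V. A Scheme with Polynomial Expansion

The following construction combines Lagrange coded computing [11] with table lookup in the style of [21]. We include it to show how far the lower bounds extend.

**Proposition 1.** Fix an integer $q\ge1$ with $2q-1\le k$. Suppose that $\mu\to0$, $\mu^2t\to\infty$ and $r\to\infty$. There is a product scheme without side information that has expansion $O(\mu^{-2(q-1)})$ and load at most

$$\Big(2+\frac{s-1}q+o(1)\Big)N .$$

As a circuit scheme, it is $O(1)$-stable and its work obeys the same bound. Its central node uses $O(t\mu^{-2(q-1)}+r)$ gates and transmitted numbers.

*Proof.* Put $w=\lceil\mu^{-2}\rceil$. After padding with zeros, divide the rows into windows of size $w$ and the columns into groups of size $q$. This divides $\mathbf A$ into $(1+o(1))M/(wq)$ tiles.

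In a given tile, let $y$ be the largest number of nonzeros in a column. Then $\mathbb Ey\le\mu w+q\sqrt{\mu w}=(1+o(1))\mu w$. For each column of the tile, list $y$ distinct rows that include all of its nonzeros. Reading the $q$ lists side by side gives $y$ tuples of rows $(c_1,\dots,c_q)$, with corresponding entries $(a_1,\dots,a_q)$.

Let $f_1,\dots,f_q$ be the Lagrange basis polynomials for the points $1,\dots,q$. Use $s+2q-1$ of the workers, and give them distinct fixed real numbers $\alpha_i$. The matrix $\tilde{\mathbf A}_i$ has one row for each $q$-tuple of rows from a common window, and one column for each group. For each listed tuple, its entry in the column of that group is $\sum_jf_j(\alpha_i)a_j$. All other entries are zero. The coordinate of $\mathbf E_i\mathbf x$ indexed by a tuple is $\sum_jf_j(\alpha_i)x_{c_j}$.

For each group, worker $W_i$ returns the value at $\alpha_i$ of

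$$\sum_{\text{listed tuples}}\Big(\sum_jf_j(\alpha)a_j\Big)\Big(\sum_jf_j(\alpha)x_{c_j}\Big).$$

This polynomial has degree at most $2q-2$, so it can be interpolated after the loss of any $s$ workers. Its value at $\alpha=j$ is the coordinate of $\mathbf A^T\mathbf x$ that belongs to the $j$-th column of the group.

Each worker in use stores at most $(1+o(1))N/q$ nonzeros in expectation, in a matrix with $O(tw^{q-1})$ rows and at most $r$ columns. This gives the stated costs. The decoders have norm $O(1)$. Within a group, each row of $\mathbf A$ occurs at most once in each place of a listed tuple. Hence $\|\mathbf B_K\|_F=O(\|\mathbf A\|_F)$, which proves stability. ∎

**Remark 2.** For $s\ge2$ and $q\ge2$, the overhead in Proposition 1 is strictly less than $s+1$. Thus Theorem 1(i) fails if arbitrary polynomial expansion is allowed. In particular, the factor $s+1$ does not follow from counting the real parameters of $\mathbf A$.

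**Corollary 1.** Assume (7) and $s\le n/2$. Among $t^{o(1)}$-stable circuit schemes with a light central node, the optimal asymptotic ratio of the work to $N$ lies between

$$\tfrac18\big(1+(1-\gamma)s\big)\qquad\text{and}\qquad4\big(1+(1-\gamma)s\big).$$

*Proof.* **Lower bound.** Theorem 2 gives a ratio of at least $(1-\gamma)s/6$. Next, fix a pattern $\omega$ and a wiring with fewer than $|\omega|$ coefficients. The entries on $\omega$ of the computed matrix satisfy a nonzero polynomial equation, which $\mathbf A$ satisfies with probability zero given $\Omega=\omega$. There are countably many wirings, so $2(\sum_iG_i+\nu)\ge|\Omega|$ almost surely. The ratio is therefore also at least $1/2$. Averaging the two bounds with weights $3/4$ and $1/4$ gives the claim.

**Upper bound.** If $\gamma\le2/3$, replication has ratio at most $s+1\le1+3(1-\gamma)s$. If $\gamma>2/3$, apply Proposition 1 with

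$$q=\min\Big\{\Big\lceil\frac k2\Big\rceil,\ \Big\lceil\frac{\gamma}{2(1-\gamma)}\Big\rceil\Big\}.$$

Here $\mu^2t\to\infty$. The central node is light because $2(q-1)(1-\gamma)<\gamma$. The ratio is at most $2+s/q\le2+\max\{2,\,3(1-\gamma)s\}$. ∎

## VI. Conclusion

For a fixed number of workers and random real matrices of vanishing density, the factor $s+1$ behind the weight bound of [1] persists far beyond block-column codes. It holds for all product schemes with subpolynomial expansion and negligible side information. In that class, no scheme with constant overhead hides the pattern asymptotically better than replication. For square matrices with an unbounded but subpolynomial number of nonzeros per column, the factor also holds for all stable linear circuits with a light central node.

We have not proved the circuit bound without the stability assumption. Our proofs use Euclidean geometry, so the corresponding statements over finite fields are not established here. It also remains to find the exact trade-off between expansion and load, and to treat a number of workers that grows with $1/\mu$.

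## Appendix

### A. Proof of Claim 1

Choose a subspace $\mathcal N$ that is maximal under inclusion subject to

$$\sum_T\dim(V_T\cap\mathcal N)\ge\Lambda\dim\mathcal N .$$

The zero subspace qualifies, so $\mathcal N$ exists, and it satisfies the required dimension bound. Identify the quotient with $\mathbb R^D$, and let $\bar V_T$ be the image of $V_T$. We may assume that $D\ge1$, and we discard the zero images.

For $\mathcal N'\supsetneq\mathcal N$, we have

$$\dim\big(\bar V_T\cap(\mathcal N'/\mathcal N)\big)=\dim(V_T\cap\mathcal N')-\dim(V_T\cap\mathcal N).$$

By maximality and integrality, every nonzero subspace $\mathcal X\subseteq\mathbb R^D$ therefore satisfies

$$\sigma(\mathcal X):=\Lambda\dim\mathcal X-\sum_T\dim(\bar V_T\cap\mathcal X)\ge1.\tag{11}$$

Let the columns of $\mathbf G_T$ form a basis of $\bar V_T$. For positive definite $\mathbf P$, define

$$\Psi(\mathbf P)=\Lambda\ln\det\mathbf P-\sum_T\ln\det(\mathbf G_T^{\top}\mathbf P\mathbf G_T)-\operatorname{tr}\mathbf P .$$

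We show that $\Psi$ attains its supremum. Take a maximizing sequence $\mathbf P=\mathbf O\operatorname{diag}(y_1,\dots,y_D)\mathbf O^{\top}$, with $\mathbf O$ orthogonal and $y_1\ge\dots\ge y_D>0$. Pass to a subsequence along which $\mathbf O\to\mathbf O_*$. Let $\mathcal X_l$ be the span of columns $l,\dots,D$ of $\mathbf O_*$.

Select a row basis of $\mathbf O_*^{\top}\mathbf G_T$ greedily from the top, and let $I_T$ be its index set. Then

$$|I_T\cap\{l,\dots,D\}|=\dim(\bar V_T\cap\mathcal X_l).$$

Far enough along the sequence, the minor of $\mathbf O^{\top}\mathbf G_T$ on the rows $I_T$ is bounded away from zero. The Cauchy–Binet formula then gives

$$\ln\det(\mathbf G_T^{\top}\mathbf P\mathbf G_T)\ge\sum_{i\in I_T}\ln y_i-O(1).$$

Summation by parts and (11) now yield

$$\begin{aligned}\Psi(\mathbf P)&\le O(1)+\sigma(\mathcal X_1)\ln y_1-y_1-\sum_{l=2}^D\sigma(\mathcal X_l)\ln\frac{y_{l-1}}{y_l}\\&\le O(1)+\sigma(\mathcal X_1)\ln y_1-y_1-\ln\frac{y_1}{y_D}.\end{aligned}$$

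Since $\Psi$ is bounded below along the sequence, all eigenvalues stay in a compact subset of $(0,\infty)$. Thus a maximizer $\mathbf P$ exists.

At the maximizer the gradient vanishes, so

$$\sum_T\mathbf G_T(\mathbf G_T^{\top}\mathbf P\mathbf G_T)^{-1}\mathbf G_T^{\top}=\Lambda\mathbf P^{-1}-\mathbf I .$$

Multiply on the left and on the right by $\mathbf P^{1/2}$. The left side becomes the sum of the orthogonal projections onto the spaces $\mathbf P^{1/2}\bar V_T$. The right side becomes $\Lambda\mathbf I-\mathbf P\preceq\Lambda\mathbf I$. Hence the inner product defined by $\mathbf P$ has the required property. ∎

## References

[1] A. B. Das, A. Ramamoorthy, D. J. Love, and C. G. Brinton, "Preserving sparsity and privacy in straggler-resilient distributed matrix computations," in *Proc. Allerton*, 2023. arXiv:2308.04331.

[2] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, "Speeding up distributed machine learning using codes," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

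[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Polynomial codes: An optimal design for high-dimensional coded matrix multiplication," in *Proc. NeurIPS*, 2017.

[4] S. Wang, J. Liu, N. Shroff, and P. Yang, "Fundamental limits of coded linear transform," arXiv:1804.09791, 2018.

[5] A. B. Das, A. Ramamoorthy, D. J. Love, and C. G. Brinton, "Sparsity-preserving encodings for straggler-optimal distributed matrix computations at the edge," arXiv:2408.05152, 2024.

[6] A. B. Das and A. Ramamoorthy, "Coded sparse matrix computation schemes that leverage partial stragglers," arXiv:2012.06065, 2020.

[7] A. B. Das and A. Ramamoorthy, "A unified treatment of partial stragglers and sparse matrices in coded matrix computation," arXiv:2109.12070, 2021.

[8] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Straggler mitigation in distributed matrix multiplication: Fundamental limits and optimal coding," arXiv:1801.07487, 2018.

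[9] M. Xhemrishi, R. Bitar, and A. Wachter-Zeh, "Distributed matrix-vector multiplication with sparsity and privacy guarantees," arXiv:2203.01728, 2022.

[10] R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, "Sparsity and privacy in secret sharing: A fundamental trade-off," arXiv:2308.06413, 2023.

[11] Q. Yu, S. Li, N. Raviv, S. M. M. Kalan, M. Soltanolkotabi, and A. S. Avestimehr, "Lagrange coded computing: Optimal design for resiliency, security, and privacy," in *Proc. AISTATS*, 2019.

[12] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

[13] J. Blocki and J. Zhang, "Amortized locally decodable codes," arXiv:2502.10538, 2025.

[14] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

[15] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

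[16] Z. Dvir and G. Hu, "Sylvester–Gallai for arrangements of subspaces," arXiv:1412.0795, 2014.

[17] Z. Dvir, S. Saraf, and A. Wigderson, "Breaking the quadratic barrier for 3-LCCs over the reals," arXiv:1311.5102, 2013.

[18] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[19] N. Pippenger, "The minimum number of edges in graphs with prescribed paths," *Math. Systems Theory*, vol. 12, 1979.

[20] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[21] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzhev, "On economical construction of the transitive closure of a directed graph," *Dokl. Akad. Nauk SSSR*, vol. 194, 1970.
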